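# Optimal Wastewater Treatment Networks without Inlet or Capacity Limits: Trees Give the Convex Hull, and a Sorted Train Minimizes Total Flow for One Contaminant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wastewater treatment network (WWTN) problem is nonconvex because streams may be split and recycled among the units in any way. We determine how much of this freedom is useful in the classical model with constant removal ratios, all connections allowed, and no limits on the inlet concentrations or capacities of the units. For any numbers of sources, units and contaminants, we prove that every network is dominated by a convex combination of tree networks, in which the only splits are local recycles. Trees therefore generate the convex hull of the attainable throughputs and discharge bounds, and they suffice for optimality when discharge is priced and unit costs are concave. For linear costs, the priced problem then has an exact mixed-integer convex formulation. We also treat hard discharge limits. For one contaminant, the total flow objective and removal ratios strictly between 0 and 1, a single train sorted by removal ratio is globally optimal, and there is a fully polynomial-time approximation scheme. For $m$ contaminants and linear costs, some train is within a factor $em$ of the optimum. On one literature instance, the new bound leaves a gap of 1.5%, against a published root gap of 49%.

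*Keywords:* Wastewater treatment, Convex hull, Multi-commodity flow, Global optimization

## 1. Introduction

A distributed treatment system saves cost by sending each waste stream only through the units that it needs. Its design is usually posed on a superstructure in which any stream can be divided among all units and any effluent can be recycled to any unit. The number of bilinear terms then grows quadratically with the number of units. Some literature instances with only one contaminant could not be solved in two hours [1].

Insight-based methods work with simple structures. Wang and Smith [2] and Kuo and Smith [3] derived flow targets and design rules from composite curves, and Sahu et al. [4] gave an algebraic method for units with fixed outlet concentrations. Optimization-based methods start from the model of Galan and Grossmann [5]. Some use recycle-free substructures to restrict or initialize the search [6, 7], while others certify optimality by branching on or discretizing continuous variables [8, 9]. To our knowledge, no simple class of structures has been proved optimal over the full superstructure with several fixed-ratio units and recycles.

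A third line of work strengthens the formulation. For pooling, Alfaki and Haugland [10] tracked the flow from each source as a commodity, Dey and Gupte [11] bounded the gap of the pq-relaxation, and convex hulls are known for substructures around a single pool [12, 13]. Cheng and Li [1] carried commodity flows over to the WWTN. They noted that source commodities need not represent a treated stream, and used artificial commodities instead. Their root gaps exceed 30% on 12 of 16 instances, and they asked what other multi-commodity formulations exist.

The main contribution of this paper is a description of the networks that matter, for the model without inlet concentration limits or capacities.

- **Theorem 1.** Tree networks with local recycles generate the convex hull of the whole network, in the space of throughputs and discharge bounds. With priced discharge and linear costs, this gives an exact formulation in source commodities with no bilinear terms.
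- **Theorem 2.** For one contaminant, a hard discharge limit, the total flow objective and removal ratios in $(0,1)$, it is optimal to place the units in series with the most efficient unit last. This gives a fully polynomial-time approximation scheme (FPTAS) for any numbers of sources and units.
- **Theorem 3.** For $m$ contaminants, hard limits and linear costs, a single train loses at most a factor $em$, where $e=2.718\ldots$. A loss linear in $m$ can occur.

For networks without recycles, Theorem 1 follows by choosing one destination independently at each splitter. This is Kuhn's argument for behavioral strategies [14], and a similar rounding appears in [11]. It fails with recycles, because the choices can close a circuit. Our proof combines an inequality for recycles with a coupling of routes. The coupling runs backwards the tree-valued Markov chain of Anantharam and Tsoucas [15], and a related cutting procedure on the complete graph appears in [16]. We also use standard rounding of dynamic programs [17] and randomized doubling [18].

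Section 2 states the problem. Section 3 proves the tree decomposition, and Section 4 derives the formulation. Section 5 treats hard limits. Section 6 works through a literature instance, and Section 7 concludes.

## 2. Problem Statement

### 2.1. Problem Description

We assume steady state, linear blending and no water loss. There is one outlet $o$. Each unit is available once and removes a constant fraction of each contaminant. Every source and every unit may feed the outlet and every unit, including the unit itself. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $s\in S,\ t\in T,\ c\in C$ | Sources, $n$ units, $m$ contaminants |
| $\beta_s>0,\ \alpha_{c,s}\ge0$ | Flow and contaminant loads of source $s$ |
| $\gamma_{t,c}\in[0,1],\ r_{t,c}=1-\gamma_{t,c}$ | Removed and retained fractions |
| $w_t>0$ | Cost per unit of flow through $t$ |
| $\bar D_c,\ \pi_c\ge0$ | Limit and price of discharge |
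| $x_{i,d}$ | Split fraction from $i\in S\cup T$ to $d\in T\cup\{o\}$ |
| $F_t,\ M_{t,c}$ | Flow and loads entering $t$ |
| $D_c$ | Discharged load |
| $f_{s,t}$ | Flow through $t$ of water from source $s$ |
| $\rho_{s,c}$ | Fraction of $\alpha_{c,s}$ that is discharged (the residual) |

Table 1: Symbols

### 2.2. The Contaminant Flow Formulation

**The C Formulation**

$$\min\ \sum_t w_tF_t \tag{C-1}$$

$$\text{s.t.}\quad F_t=\sum_s\beta_sx_{s,t}+\sum_{t'}F_{t'}x_{t',t}\qquad\forall t \tag{C-2}$$

$$M_{t,c}=\sum_s\alpha_{c,s}x_{s,t}+\sum_{t'}r_{t',c}M_{t',c}x_{t',t}\qquad\forall t,c \tag{C-3}$$

$$D_c=\sum_s\alpha_{c,s}x_{s,o}+\sum_tr_{t,c}M_{t,c}x_{t,o}\qquad\forall c \tag{C-4}$$

$$\sum_dx_{i,d}=1,\quad x_{i,d}\ge0\qquad\forall i \tag{C-5}$$

$$D_c\le\bar D_c\qquad\forall c \tag{C-6}$$

**Networks.** A *network* is a choice of $x$ satisfying (C-5) in which the outlet can be reached from every unit. This loses nothing. By the water balance, a unit that cannot reach the outlet receives no source water, so it can be shut off and directed to $o$. For a network, (C-2)–(C-4) have a unique solution.

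**Omitted constraints.** With $w_t=1$, this is the model of [1] without its inlet limits, capacities and auxiliary variable bounds. Our lower bounds remain valid when those constraints are added. Our optimality statements assume that they are absent.

**Priced discharge.** The *priced problem* drops (C-6) and minimizes $\Psi(F)+\sum_c\pi_cD_c$ for a cost function $\Psi$. It models effluent charges. For $\Psi(F)=w\cdot F$, it is also the Lagrangian subproblem of the C formulation.

## 3. Modeling the WWTN Problem with Tree Networks

### 3.1. Route Representation of a Network

Let a parcel of water start at source $s$ and move from $i$ to $d$ with probability $x_{i,d}$ until it reaches $o$. Let $N_t$ count its visits to $t$, and let $R_s$ be the set of units that it visits. Expanding (C-2)–(C-4) as sums over paths gives

$$F_t=\sum_sf_{s,t},\qquad D_c=\sum_s\alpha_{c,s}\rho_{s,c},$$

where, with $0^0=1$,

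$$f_{s,t}=\beta_s\,\mathbb E_sN_t,\qquad \rho_{s,c}=\mathbb E_s\prod_tr_{t,c}^{N_t}.$$

A unit has a *local recycle of factor* $g\ge1$ if it returns the fraction $1-1/g$ of its effluent to its own inlet. A parcel then makes $g$ passes on average before moving on. Summing a geometric series shows that it retains the fraction

$$\hat r_{t,c}(g)=\frac{r_{t,c}}{r_{t,c}+\gamma_{t,c}\,g}$$

of contaminant $c$.

In a *tree network*, each source goes undivided to one unit or to the outlet. Each unit has a local recycle of some factor $g_t\ge1$ and sends the rest of its effluent to one successor, and the successors form no cycle. If $V_s$ is the set of units on the route of $s$, then

$$f_{s,t}=\beta_sg_t\mathbf 1[t\in V_s],\qquad \rho_{s,c}=\prod_{t\in V_s}\hat r_{t,c}(g_t). \tag{1}$$

A family of sets is *laminar* if any two members are nested or disjoint.

**Proposition 1.** *Sets $V_s\subseteq T$, $s\in S$, are the routes of a tree network if and only if the sets $S_t=\{s:t\in V_s\}$ form a laminar family.*

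*Proof.* In a tree, if one source passes $t$ and later $t'$, then every source that passes $t$ passes $t'$. Hence the family is laminar.

Conversely, list the units with $S_t\ne\emptyset$ by nondecreasing $|S_t|$. Send $s$ to the first unit with $s\in S_t$. Send $t$ to the first later unit $t'$ with $S_{t'}\supseteq S_t$. Use the outlet when there is no such unit, and for all unlisted units. If $s\in S_t$ and $t'$ is later than $t$, laminarity shows that $s\in S_{t'}$ exactly when $S_{t'}\supseteq S_t$. So the route of $s$ is $V_s$. $\square$

### 3.2. A Simple Example

Take two sources of flow 1 and two units. Source $i$ enters unit $i$. Each unit sends $1/5$ of its effluent to the other unit and the rest to the outlet. The total treated flow is $2.5$.

Now give both units a local recycle of factor $25/24$ and form two trees. In the first, each source passes only its own unit. In the second, both sources pass both units. With weights $4/5$ and $1/5$, these trees reproduce every $f_{s,t}$. Proposition 2 below shows that their average residuals are no larger than the original ones, whatever the removal ratios are.

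### 3.3. Replacing General Recycles by Local Recycles

For a given network, let $\ell_t<1$ be the probability that a parcel leaving $t$ ever returns to $t$. We call $g_t=1/(1-\ell_t)$ the *recycle factor* of $t$ in that network.

**Proposition 2.** *In every network,*

$$f_{s,t}=\beta_sg_t\Pr(t\in R_s),\qquad \rho_{s,c}\ \ge\ \mathbb E\prod_{t\in R_s}\hat r_{t,c}(g_t).$$

*Proof.* Given one visit to $t$, the count $N_t$ is geometric with mean $g_t$. This proves the equality.

For $z\in[0,1]^T$, let $h(z)=\mathbb E_s\prod_tz_t^{N_t}$. Fix $t$ and all coordinates other than $z_t$. Cutting the path at its visits to $t$ gives

$$h=h_0+\frac{\kappa z_t}{1-Lz_t},$$

where $h_0,\kappa,L\ge0$ do not depend on $z_t$. Here $L$ is the total probability of the first-return paths from $t$ to $t$, each multiplied by the factors $z_{t'}$ met on the way. Hence $L\le\ell_t$. It follows that

$$h=(1-p)\,h|_{z_t=0}+p\,h|_{z_t=1},\qquad p=\frac{z_t(1-L)}{1-Lz_t}\ \ge\ \frac{z_t(1-\ell_t)}{1-\ell_tz_t}=:\hat z_t.$$

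Since $h|_{z_t=1}\ge h|_{z_t=0}$, replacing $p$ by $\hat z_t$ gives a lower bound on $h$. The number $\hat z_t=z_t/(z_t+(1-z_t)g_t)$ does not depend on the other coordinates. We can therefore apply the bound to each coordinate in turn:

$$h(z)\ \ge\sum_{V\subseteq T}h(\mathbf 1_V)\prod_{t\in V}\hat z_t\prod_{t\notin V}(1-\hat z_t).$$

Because $h(\mathbf 1_V)=\Pr(R_s\subseteq V)$, the right side equals $\mathbb E\prod_{t\in R_s}\hat z_t$. Now take $z_t=r_{t,c}$. $\square$

### 3.4. Decomposition into Tree Networks

Proposition 2 treats each source separately. Since the sources share the units, their routes must also fit into one tree.

**Proposition 3.** *For every network, the sets $R_s$, $s\in S$, can be drawn jointly, each with its correct distribution, so that the sets $\{s:t\in R_s\}$ form a laminar family with probability one.*

*Proof.* A *drainage map* $\varphi:T\to T\cup\{o\}$ gives each unit a pointer, in such a way that following the pointers always leads to $o$. Its weight is $\omega(\varphi)=\prod_tx_{t,\varphi(t)}$. The total weight $\Omega$ of all drainage maps is positive, because the outlet is reachable. A *fragment* is a set of units with a root, together with pointers that lead every other member to the root within the set.

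*Construction.* Draw $\varphi$ with probability $\omega(\varphi)/\Omega$ and delete the pointers to $o$. This partitions $T$ into fragments. Every fragment repeats the following step. If its units are $K$ and its root is $t$, make a fresh draw of $d$ with probability $x_{t,d}$.

1. If $d=t$, change nothing.
2. If $d\in K\setminus\{t\}$, let $t'$ be the last unit before $t$ on the pointer path from $d$. Give $t$ the pointer $d$, delete the pointer of $t'$, and make $t'$ the root.
3. If $d\notin K$, discard $t$. Each unit that pointed to $t$ becomes the root of a new fragment, made of itself and the units that lead to it.

For a unit $v$, list the root at each draw of the fragment containing $v$, until $v$ is discarded. Let $X^v$ be this list in reverse order, followed by $o$.

*Distribution of $X^v$.* Fix a path $v=t_0,t_1,\dots,t_k,t_{k+1}=o$. For any drainage map $\psi$, put $\psi_0=\psi$. For $i=0,\dots,k$, let $d_i=\psi_i(t_i)$, and obtain $\psi_{i+1}$ from $\psi_i$ by changing the pointer of $t_i$ to $t_{i+1}$. Put $\varphi=\psi_{k+1}$.

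Let $\chi_i$ be $\psi_i$ with the pointer of $t_i$ deleted. The map $\chi_0$ has no cycle. Passing from $\chi_i$ to $\chi_{i+1}$ adds $t_i\to t_{i+1}$ and then deletes the pointer of $t_{i+1}$, so no cycle results. Thus $\varphi$ is a drainage map.

Let $K_i$ be the fragment with root $t_i$ formed by the units that lead to $t_i$ under $\chi_i$. Then $K_k$ is an initial fragment of $\varphi$. For $i<k$, the draw $d_{i+1}$ in $K_{i+1}$ produces $K_i$, as three cases show.

- If $t_{i+1}=t_i$, then $d_{i+1}=t_i$ and rule 1 applies.
- If $t_{i+1}\in K_i\setminus\{t_i\}$, then $K_{i+1}$ and $K_i$ have the same units. The $\chi_i$-path from $d_{i+1}=\chi_i(t_{i+1})$ reaches $t_i$ without meeting $t_{i+1}$. Under $\chi_{i+1}$ it continues to $t_{i+1}$. Rule 2 restores $K_i$.
- If $t_{i+1}\notin K_i$, then the $\chi_i$-path from $d_{i+1}=\chi_i(t_{i+1})$ reaches $o$ without meeting $t_i$ or $t_{i+1}$. So $d_{i+1}\notin K_{i+1}$. Rule 3 applies, and the new fragment with root $t_i$ is $K_i$.

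In particular, $v\in K_0\subseteq\dots\subseteq K_k$. Also $d_0=\psi(v)\notin K_0$, since $\psi$ has no cycle, so the draw $d_0$ discards $v$. Hence the history $(\varphi,d_k,\dots,d_0)$ makes $X^v$ equal to the given path.

Undoing the pointer changes recovers $\psi$, so different maps $\psi$ give different histories. Each change exchanges one factor of the weight, so the history has probability

$$\frac{\omega(\varphi)}{\Omega}\prod_{i=0}^kx_{t_i,d_i}=\frac{\omega(\psi)}{\Omega}\prod_{i=0}^kx_{t_i,t_{i+1}}.$$

Summing over $\psi$, we find that $X^v$ equals the path with probability at least $\prod_ix_{t_i,t_{i+1}}$. These lower bounds sum to one over all paths from $v$ to $o$, so they are equalities. Thus the process ends with probability one, and $X^v$ is distributed as the path of a parcel from $v$.

*Laminarity.* Any two fragments that ever occur are nested or disjoint as sets. The set $U_t=\{v:t\in X^v\}$ is the union of the fragments with root $t$. These all contain $t$, so $U_t$ is the largest of them. Hence the sets $U_t$ are laminar.

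Finally, draw the first destination of each source $s$ independently from $x_{s,\cdot}$. If it is a unit $v$, let $R_s$ be the set of units of $X^v$. Otherwise let $R_s=\emptyset$. The sets $\{s:t\in R_s\}$ are preimages of the sets $U_t$, so they are laminar. $\square$

**Theorem 1.** *For every network there are finitely many tree networks $\tau$, all with the recycle factors $g_t$ of that network, and weights $\lambda_\tau\ge0$ with sum one, such that*

$$f_{s,t}=\sum_\tau\lambda_\tau f^\tau_{s,t},\qquad \rho_{s,c}\ge\sum_\tau\lambda_\tau\rho^\tau_{s,c}\qquad\forall s,t,c.$$

*Consequently:*

*(a) Let $H$ be the set of pairs $(F,D)$ such that some network has throughputs $F$ and discharges at most $D$. Define $H_{\rm tree}$ in the same way with tree networks. Then $\operatorname{conv}H=\operatorname{conv}H_{\rm tree}$.*

*(b) If $\Psi$ is concave on $\mathbb R^T_+$, then every network in the priced problem is matched or beaten by a single tree network.*

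*Proof.* Draw the sets $R_s$ as in Proposition 3. By Proposition 1, they are the routes of a random tree network $\tau$, to which we give the factors $g_t$. Taking expectations in (1) and applying Proposition 2 proves the displayed relations.

These relations give $H\subseteq\operatorname{conv}H_{\rm tree}$, and (a) follows. For (b), concavity gives $\mathbb E[\Psi(F^\tau)+\pi\cdot D^\tau]\le\Psi(F)+\pi\cdot D$, so some $\tau$ is no worse than the network. $\square$

Part (b) covers fixed charges and the usual power-law investment costs.

## 4. A Mixed-Integer Convex Formulation for WWTN

In this section $\Psi(F)=w\cdot F$. By (1), the residuals of a tree are convex functions of its source commodity flows, apart from a simple correction for complete removal. The compositions of internal streams are therefore not needed. Let $U=\sum_{s,c}\pi_c\alpha_{c,s}$ be the cost of treating nothing, and put $\bar g_t=\max\{1,\ U/(w_t\min_s\beta_s)\}$.

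**The TR Formulation**

$$\min\ \sum_{s,t}w_tf_{s,t}+\sum_{s,c}\pi_c\alpha_{c,s}\rho_{s,c} \tag{TR-1}$$

$$\text{s.t.}\quad \rho_{s,c}\ge\prod_{t:\,r_{t,c}>0}\Big(1+\frac{\gamma_{t,c}f_{s,t}}{r_{t,c}\beta_s}\Big)^{-1}-\sum_{t:\,r_{t,c}=0}y_{s,t}\qquad\forall s,c \tag{TR-2}$$

$$y_{s,t}\le f_{s,t}/\beta_s\le\bar g_ty_{s,t},\qquad g_t-\bar g_t(1-y_{s,t})\le f_{s,t}/\beta_s\le g_t\qquad\forall s,t \tag{TR-3}$$

$$\mu_{t,t'}\ge y_{s,t}-y_{s,t'},\qquad \nu_{t,t'}\ge y_{s,t}+y_{s,t'}-1\qquad\forall s,\ t\ne t' \tag{TR-4}$$

$$\mu_{t,t'}+\mu_{t',t}+\nu_{t,t'}\le2\qquad\forall t\ne t' \tag{TR-5}$$

$$y_{s,t}\in\{0,1\},\qquad 1\le g_t\le\bar g_t,\qquad \rho,\mu,\nu\ge0 \tag{TR-6}$$

The variable $y_{s,t}$ indicates that source $s$ passes unit $t$. There are $n|S|$ binary variables, whatever the number of contaminants.

**Proposition 4.** *The continuous relaxation of (TR) is convex. The optimal value $\mathrm{Obj}_{TR}(\pi)$ equals the optimum of the priced problem over all networks.*

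*Proof.* The product in (TR-2) is the exponential of a sum of convex functions, so it is convex. All other expressions are linear.

For binary $y$, (TR-3) says that $f_{s,t}=\beta_sg_ty_{s,t}$. Put $S_t=\{s:y_{s,t}=1\}$. Constraints (TR-4) and (TR-5) can be met exactly when, for each pair of units, one of $S_t\setminus S_{t'}$, $S_{t'}\setminus S_t$ and $S_t\cap S_{t'}$ is empty. This is laminarity. The least feasible $\rho_{s,c}$ is the value in (1). By Proposition 1, (TR) therefore optimizes over the tree networks with $g\le\bar g$.

A tree of cost at most $U$ has $g_t\le\bar g_t$ at every unit that it uses, and idle units can take $g_t=1$. Theorem 1(b) completes the proof. $\square$

For the problem with hard limits, define

$$\mathrm{Obj}_H=\inf\{w\cdot F:(F,D)\in\operatorname{conv}H,\ D\le\bar D\}.$$

No convex relaxation that contains all solutions of (C-2)–(C-5) gives a better bound when combined with (C-6).

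**Proposition 5.** *For every $\pi\ge0$,*

$$\mathrm{Obj}_C\ \ge\ \mathrm{Obj}_H\ \ge\ \mathrm{Obj}_{TR}(\pi)-\pi\cdot\bar D.$$

*If some network meets all limits strictly, the second inequality is an equality for some $\pi$. Moreover, for every feasible network, a convex combination of at most $m+1$ trees meets the limits at no greater cost.*

*Proof.* By Proposition 4, $\mathrm{Obj}_{TR}(\pi)$ is the minimum of $w\cdot F+\pi\cdot D$ over $\operatorname{conv}H$. The first two claims then follow from weak duality and from strong duality under Slater's condition.

For the last claim, minimize cost over the weights of the trees from Theorem 1, subject to the limits. This feasible linear program has $m+1$ constraints besides nonnegativity. A basic optimum has at most $m+1$ positive weights. $\square$

Such a combination can be built as $m+1$ parallel plants, each receiving a fixed share of every source. That needs copies of the units, so in the original superstructure $\mathrm{Obj}_H$ is in general only a bound.

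An FPTAS takes rational data and $\varepsilon\in(0,1]$. It returns a solution within a factor $1+\varepsilon$ of the optimum, in time polynomial in the input length and $1/\varepsilon$.

**Proposition 6.** *For fixed $|S|$ and $m$, and any number of units, the priced problem with linear costs has an FPTAS.*

*Proof.* Round the factors of an optimal tree up to powers of $1+\varepsilon$. Treatment cost grows by at most the factor $1+\varepsilon$, and no residual grows.

Enumerate the constantly many laminar families on $S$ that contain $\emptyset$. Within one family, each unit independently chooses a member $S_t$ and a rounded factor $g_t\le(1+\varepsilon)\bar g_t$. This gives polynomially many choices per unit.

Process the units one at a time, recording the treatment cost and the $m|S|$ partial products in (1). The logarithm of a nonzero product is polynomially bounded. Divide each product's range into cells of ratio $1+\varepsilon/n$, with a separate cell for zero. In each of the polynomially many resulting boxes, keep only the cheapest partial solution.

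By induction, after $k$ units some kept solution costs no more than the first $k$ choices of the rounded optimum, and its products are at most $(1+\varepsilon/n)^k$ times theirs. The final objective is within a factor $e^\varepsilon$ of the optimum. Rescaling $\varepsilon$ finishes the proof. $\square$

## 5. Optimal Networks under Hard Discharge Limits

A *train* is a network whose units lie in one series ending at the outlet, each with a local recycle. The sources may be divided among the inlets of the units and the outlet. The results of this section concern the C formulation itself, with no convexification and no copies of units.

### 5.1. One Contaminant

Let $m=1$, $w_t=1$ and $0<\gamma_t<1$. Number the units so that $\gamma_1\ge\dots\ge\gamma_n$. The *sorted train* is $n\to n-1\to\dots\to1\to o$. Put $b_t=r_t/\gamma_t$, so that $0<b_1\le\dots\le b_n$ and $\hat r_t(g)=b_t/(b_t+g)$.

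**Theorem 2.** *Under these assumptions, for every network there is a sorted train with no larger total flow and no larger discharge. It can be chosen so that more concentrated source water never enters downstream of less concentrated source water.*

*Proof.* Let $g_t$ be the recycle factors of the network. Put $u_t=b_t+g_t$, and let $\hat u_1\le\dots\le\hat u_n$ be these numbers in sorted order. Each of the $n-k+1$ units $t\ge k$ has $u_t\ge b_k+1$, so $\hat u_k\ge b_k+1$. We may therefore give unit $k$ of the sorted train the factor $\hat u_k-b_k$.

A parcel entering this train at unit $k$ has mean number of passes and residual

$$p_k=\Big(\sum_{i\le k}(\hat u_i-b_i),\ \prod_{i\le k}\frac{b_i}{\hat u_i}\Big),$$

where $k=0$ denotes the outlet. For $V\subseteq T$, put

$$p(V)=\Big(\sum_{t\in V}(u_t-b_t),\ \prod_{t\in V}\frac{b_t}{u_t}\Big).$$

We claim that every $p(V)$ lies in $P=\operatorname{conv}\{p_0,\dots,p_n\}+\mathbb R^2_+$. By separation and continuity, it suffices to prove

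$$\min_k\,(1,q)\cdot p_k\le(1,q)\cdot p(V)\qquad\text{for all }q>0. \tag{2}$$

Fix $q$. Let $V$ range over the subsets of $T$, and let $u$ range over the permutations of $\hat u$ with $u_t>b_t$ for all $t$. Minimize

$$\sum_{t\in V}(u_t-b_t)+\eta,\qquad\text{where }\ \eta=q\prod_{t\in V}\frac{b_t}{u_t}.$$

Among the minimizers, take one with the smallest $|V|$, and then with the smallest $\sum_{t\in V}u_t$.

Let $t\in V$ and $t'\notin V$. Removing $t$ changes the objective by $(u_t-b_t)(\eta/b_t-1)$, which must be positive. Adding $t'$ changes it by $(u_{t'}-b_{t'})(1-\eta/u_{t'})$, which must be nonnegative. Hence

$$b_t<\eta\le u_{t'}. \tag{3}$$

Suppose that $u_{t'}<u_t$. Exchange these two values. By (3), the new permutation is allowed, and the objective changes by $(u_t-u_{t'})(\eta/u_{t'}-1)\le0$. The sum of $u$ over $V$ decreases, a contradiction.

Suppose that $b_{t'}<b_t$. Exchange $u_t$ and $u_{t'}$, and replace $t$ by $t'$ in $V$. By (3), this is allowed, and the objective changes by $(b_t-b_{t'})(1-\eta/b_t)<0$, a contradiction.

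So $V$ carries the $|V|$ smallest values of both $b$ and $u$, and the minimum equals $(1,q)\cdot p_{|V|}$. The original $u$ is an allowed permutation. This proves (2) and the claim.

By Proposition 2, each source satisfies

$$\Big(\sum_tf_{s,t}/\beta_s,\ \rho_s\Big)\ \ge\ \mathbb E\,p(R_s)\in P.$$

The left side is thus at least a convex combination of the points $p_k$. Divide source $s$ among the inlets of the train in these proportions. Neither its treated flow nor its residual increases.

Finally, keep the total feed at each inlet fixed and reassign the source water in order of concentration. The throughputs do not change. The residual from inlet $k$ decreases with $k$, so the discharge does not increase. $\square$

Theorem 2 removes the superstructure from the problem. Let $\beta=\sum_s\beta_s$, and let $A(B)$ be the load in the most concentrated $B$ units of source flow. Let $B_k$ be the flow through unit $k$ excluding its recycle, and let $z_k$ be the load removed by units $k,\dots,n$. Unit $k$ is fed the load $A(B_k)-z_{k+1}$. The C formulation therefore has the same optimal value as the following problem.

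**The ST Formulation**

$$\min\ \sum_kg_kB_k \tag{ST-1}$$

$$\text{s.t.}\quad z_k=\frac{b_kz_{k+1}+g_kA(B_k)}{b_k+g_k}\quad\forall k,\qquad z_{n+1}=0 \tag{ST-2}$$

$$z_1\ge A(\beta)-\bar D,\qquad \beta\ge B_1\ge\dots\ge B_n\ge0,\qquad g_k\ge1 \tag{ST-3}$$

**Proposition 7.** *Under the assumptions of Theorem 2, with $\bar D>0$, the C formulation has an FPTAS for any numbers of sources and units. The network returned does not violate the discharge limit.*

*Proof.* Assume $Z=A(\beta)-\bar D>0$, since otherwise no treatment is needed. Let the most concentrated source have concentration $\theta$ and flow $\beta^*$. Unit $t$ removes at most $\theta F_t$, and unit 1 alone can meet the limit. So the optimal value satisfies

$$Z/\theta\le\mathrm{OPT}\le\beta\max\{1,\ b_1A(\beta)/\bar D\}.$$

Trying polynomially many powers of two, we may assume that we have $L$ with $\mathrm{OPT}\le L\le2\,\mathrm{OPT}$. Put $\delta=\varepsilon L/n$ and $B_0=\min\{\delta,\beta^*\}$.

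In any solution, $z_{k+1}\le A(B_k)$. Hence $z_k$ is nondecreasing in each of $z_{k+1}$, $g_k$ and $B_k$. Take a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$, write $F_k=g_kB_k$, and modify it in three steps.

1. Wherever $B_k<B_0$, raise $F_k$ to at least $\delta$ and then raise $B_k$ to $B_0$. If $B_k$ was zero, then $z_k$ was zero. Otherwise $A(B_k)=\theta B_k$ throughout the change, so
$$z_k=\frac{B_k(b_kz_{k+1}+\theta F_k)}{b_kB_k+F_k},$$
which increases with $B_k$ at fixed $F_k$.
2. Keeping $g_k$ fixed, round each $B_k$ up to the grid of values $\beta(1+\varepsilon)^{-i}\ge B_0$, $i=0,1,\dots$
3. Keeping $B_k$ fixed, round each $F_k$ up to a multiple of $\delta$.

No step decreases any $z_k$, and each preserves $B_k\le F_k$ and the order of the $B_k$. The cost is now at most

$$(1+\varepsilon)\big((1+\varepsilon)\mathrm{OPT}+\varepsilon L\big)+\varepsilon L\le(1+9\varepsilon)\mathrm{OPT}.$$

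The best solution of this rounded form can be found by dynamic programming over $k=n,\dots,1$. A state consists of the grid value $B_k$ and the sum $F_k+\dots+F_n$, which is a multiple of $\delta$ not exceeding $10L$. Store the largest attainable $z_k$ for each state. This is exact because (ST-2) is increasing in $z_{k+1}$.

There are polynomially many states and transitions. Each stored number results from at most $n$ affine maps with coefficients of polynomial length. Return the cheapest solution with $z_1\ge Z$ over all trial values of $L$, and rescale $\varepsilon$. $\square$

### 5.2. Several Contaminants

With several hard limits, recycles between units can be necessary. In the example of Section 3.2, give each source $i$ two contaminants of its own. The first is removed completely by unit $i$, is unaffected by the other unit, and has limit zero. The second is removed completely by the other unit, is unaffected by unit $i$, and must be reduced by 20%. The network described there is feasible with total flow $2.5$.

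Suppose instead that there is no pipe from unit 2 to unit 1. At least $1/5$ of source 2 must enter unit 1, and all of it must later reach unit 2. So unit 1 sends nothing to the outlet, and $F_1+F_2\ge1.2+2=3.2$. The other direction is symmetric.

The loss from using a train is nevertheless bounded independently of the numbers of sources and units.

**Theorem 3.** *For any $m$, any removal ratios and any weights $w_t>0$, every network can be replaced by a train with no larger residuals $\rho_{s,c}$ and at most $em$ times its cost (C-1). No factor below $(m+1)/2$ holds for all instances.*

*Proof.* Keep the recycle factors $g_t$ of the network, and put $W(V)=\sum_{t\in V}w_tg_t$. By Proposition 2, the network costs $\sum_s\beta_s\mathbb E\,W(R_s)$. For $a>0$, let $V_c(a)$ minimize $\prod_{t\in V}\hat r_{t,c}(g_t)$ subject to $W(V)\le a$.

Choose $\xi$ uniformly in $[0,1)$. For integers $i$, put

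$$a_i=e^{i+\xi},\qquad Q_i=\bigcup_{j\le i}\bigcup_cV_c(a_j).$$

The sets $Q_i$ are nested, and $W(Q_i)\le m\,a_i\,e/(e-1)$. Arrange the units in a train in which every $Q_i$ is a final segment.

For each nonempty $R\subseteq T$, let $i$ be the least index with $a_i\ge W(R)$. Send the fraction $\Pr(R_s=R)$ of source $s$ through the segment $Q_i$. Send the remaining fraction to the outlet. Since $Q_i\supseteq V_c(a_i)$, the residual of $c$ after $Q_i$ is at most $\prod_{t\in R}\hat r_{t,c}(g_t)$. By Proposition 2, no residual increases.

For fixed $R$, the quantity $\ln(a_i/W(R))$ is uniform on $[0,1)$. Hence $\mathbb E_\xi\,a_i=(e-1)W(R)$ and $\mathbb E_\xi W(Q_i)\le em\,W(R)$. Some $\xi$ therefore gives the stated cost.

For the lower bound, take $m$ sources of flow 1, weights $w_t=1$ and zero limits. Source $c$ contains only contaminant $c$, which unit $c$ removes completely and no other unit affects. The optimum is $m$. In a train, the source that needs the $k$th unit from the outlet passes at least $k$ units, so the cost is at least $m(m+1)/2$. $\square$

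## 6. Case Study

We evaluate the bound of Proposition 5 by hand for the three-stream example of Kuo and Smith [3], which corresponds to Ex7 in [1]. Unit $t$ removes only contaminant $c_t$, with ratios $0.9$, $0.99$ and $0.8$. Each discharge limit is 4 kg/h, and $w_t=1$. Table 2 gives the source data.

| Source | Flow (t/h) | Loads of $c_1,c_2,c_3$ (kg/h) | $14(\kappa_t\alpha_{c_t,s}-\beta_s)$ for $t=1,2,3$ |
|---|---|---|---|
| 1 | 20 | 12, 10, 10 | 200, 30, 420 |
| 2 | 15 | 6, 3, 1.5 | 30, −117, −105 |
| 3 | 5 | 1, 5, 1 | −30, 85, 0 |

Table 2: Source data and savings at the chosen prices

Choose the prices so that $\kappa_t=\pi_{c_t}\gamma_{t,c_t}$ equals $20/7$, $31/14$ and $5$ for $t=1,2,3$. Suppose that unit $t$ of a tree serves a flow $B$ carrying a load $M$ of $c_t$. Relative to no treatment, it saves

$$\frac{\kappa_tMg_t}{r_{t,c_t}+\gamma_{t,c_t}g_t}-g_tB.$$

This is concave in $g_t$. Its derivative at $g_t=1$ is $\kappa_tr_{t,c_t}M-B$, which is nonpositive for these data. So $g_t=1$ is best, and the saving is $\sum_{s\in S_t}(\kappa_t\alpha_{c_t,s}-\beta_s)$.

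The positive entries in the last column of Table 2 sum to 765. Attaining this sum requires $S_1=\{1,2\}$ and $S_2=\{1,3\}$, which are not laminar. Any change to these two sets loses at least 30. Every tree therefore saves at most $735/14=52.5$. The required removals are 15, 14 and 8.5 kg/h, so

$$\mathrm{Obj}_C\ \ge\ \frac{20}{7}\cdot\frac{15}{0.9}+\frac{31}{14}\cdot\frac{14}{0.99}+5\cdot\frac{8.5}{0.8}-52.5\ >\ 79.55.$$

A feasible network is the following, with flows rounded.

- Unit 3 receives source 1 and 3.125 t/h of source 3.
- Unit 2 receives the rest of source 3 and 21.612 t/h from unit 3.
- Unit 1 receives all remaining effluent of units 2 and 3, and 9.167 t/h of source 2.

Its total flow is 80.78 t/h, the optimum reported in [1]. The gap of our bound is 1.5%. After bound tightening, the root gaps reported in [1] are 64.22% for the contaminant flow formulation and 49.01% for the multi-commodity flow formulation. The instance is a favorable one, because each unit removes only one contaminant. Adding the three separate single-contaminant targets already gives 78.07 t/h, and laminarity closes more than half of the remaining gap.

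## 7. Concluding Remarks

Without inlet limits and capacities, stream splitting and recycles between units add nothing to the convex hull of the attainable throughputs and discharge bounds. The priced problem with linear costs is consequently a mixed-integer convex program in the source commodity flows. For one contaminant, the total flow objective and removal ratios in $(0,1)$, a sorted train is optimal under a hard limit and can be designed by an FPTAS.

The assumption on inlet limits cannot simply be dropped. Take one source with two contaminants, each at concentration 1. Let each of two units remove one contaminant completely, leave the other unchanged, and accept that other contaminant only up to concentration $1/2$. No tree can use either unit. Placing the units in series and returning half of the final effluent to the first unit is feasible and discharges no contaminant.

Describing the convex hull with such dilution recycles remains open. We have also not run solver experiments, so the practical speed of the TR formulation on large instances is still to be tested.

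## References

[1] X. Cheng, X. Li, A multi-commodity flow formulation for the optimal design of wastewater treatment networks, *Computers & Chemical Engineering* 134 (2020) 106681.

[2] Y.-P. Wang, R. Smith, Design of distributed effluent treatment systems, *Chemical Engineering Science* 49 (1994) 3127–3145.

[3] W.-C. J. Kuo, R. Smith, Effluent treatment system design, *Chemical Engineering Science* 52 (1997) 4273–4290.

[4] G. C. Sahu, A. Garg, T. Majozi, S. Bandyopadhyay, Optimum design of waste water treatment network, *Industrial & Engineering Chemistry Research* 52 (2013).

[5] B. Galan, I. E. Grossmann, Optimal design of distributed wastewater treatment networks, *Industrial & Engineering Chemistry Research* 37 (1998) 4036–4048.

[6] R. Hernández-Suárez, J. Castellanos-Fernández, J. M. Zamora, Superstructure decomposition and parametric optimization approach for the synthesis of distributed wastewater treatment networks, *Industrial & Engineering Chemistry Research* 43 (2004) 2175–2191.

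[7] P. M. Castro, H. A. Matos, A. Q. Novais, An efficient heuristic procedure for the optimal design of wastewater treatment systems, *Resources, Conservation and Recycling* 50 (2007) 158–185.

[8] R. Karuppiah, I. E. Grossmann, Global optimization for the synthesis of integrated water systems in chemical processes, *Computers & Chemical Engineering* 30 (2006) 650–673.

[9] J. P. Teles, P. M. Castro, H. A. Matos, Global optimization of water networks design using multiparametric disaggregation, *Computers & Chemical Engineering* 40 (2012) 132–147.

[10] M. Alfaki, D. Haugland, A multi-commodity flow formulation for the generalized pooling problem, *Journal of Global Optimization* 56 (2013) 917–937.

[11] S. S. Dey, A. Gupte, Analysis of MILP techniques for the pooling problem, *Operations Research* 63 (2015) 412–427.

[12] J. Luedtke, C. D'Ambrosio, J. Linderoth, J. Schweiger, Strong convex nonlinear relaxations of the pooling problem, arXiv:1803.02955.

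[13] S. S. Dey, B. Kocuk, A. Santana, A study of rank-one sets with linear side constraints and application to the pooling problem, arXiv:1902.00739.

[14] H. W. Kuhn, Extensive games and the problem of information, in: *Contributions to the Theory of Games II*, Princeton University Press, 1953, pp. 193–216.

[15] V. Anantharam, P. Tsoucas, A proof of the Markov chain tree theorem, *Statistics & Probability Letters* 8 (1989) 189–192.

[16] L. Addario-Berry, N. Broutin, C. Holmgren, Cutting down trees with a Markov chainsaw, *Annals of Applied Probability* 24 (2014) 2297–2339.

[17] G. J. Woeginger, When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?, *INFORMS Journal on Computing* 12 (2000) 57–74.

[18] M. Chrobak, C. Kenyon-Mathieu, Competitiveness via doubling, *ACM SIGACT News* 37 (4) (2006) 115–126.
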